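# SIMULTANEOUS RELAXED GREEDY APPROXIMATION WITH FINITE DICTIONARIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leviatan and Temlyakov proved that $m$ steps of their Vector Weak Relaxed Greedy Algorithm, with a fixed weakness parameter, approximate $N$ elements of the convex hull of a dictionary with error $O((N/m)^{1/p})$. Here the space has modulus of smoothness of power type $q$, and $p=q/(q-1)$. We ask how far this can be improved when the elements share a dictionary of only $K$ vectors. We show that $N$ may be replaced by $\min(N,K^p)$. Our main result is that in Hilbert spaces this is best possible. With $M=\min(N,K^2)$, the worst-case error has order $(M/m)^{1/2}$ whenever $K\ge4$ and $m\ge M^{1+\delta}$. The constants depend only on $\delta>0$ and the weakness parameter. In particular, greedy selection may need about $K$ times as many steps as selection at random.

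## 1. Introduction and historical survey

Simultaneous greedy algorithms approximate several elements by means of one sequence of dictionary vectors. They were studied in Hilbert spaces in [LuT] and [LeT], and in Banach spaces in [LT]. See [WXYZ] for more recent variants. One hopes that a vector chosen for one element will also help the others. In this paper we measure that help for the relaxed algorithm of [LT].

Let $X$ be a real Banach space with modulus of smoothness
$$\rho(u):=\sup_{\|x\|=\|y\|=1}\tfrac12(\|x+uy\|+\|x-uy\|)-1.$$
A dictionary is a set $\mathcal D=-\mathcal D$ of unit vectors, called *atoms*, whose span is dense in $X$. Its closed convex hull is denoted by $A_1(\mathcal D)$, and $F_f$ is a norming functional of $f$. Let $0\le t_k\le1$, $k=1,2,\dots$.

**Vector Weak Relaxed Greedy Algorithm (VWRGA).** *Given $f^1,\dots,f^N$, put $G_0^i:=0$ and $f_0^i:=f^i$. At step $m\ge1$:*

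1. *Choose an index $i$ for which $\|f^i_{m-1}\|$ is largest.*
2. *For this index, choose $\varphi_m\in\mathcal D$ with*
$$F_{f^i_{m-1}}(\varphi_m-G^i_{m-1})\ge t_m\sup_{g\in\mathcal D}F_{f^i_{m-1}}(g-G^i_{m-1}).$$
3. *For every $j$, let $G_m^j$ be a point of the segment $[G^j_{m-1},\varphi_m]$ nearest to $f^j$, and put $f_m^j:=f^j-G_m^j$.*

The error $E_m:=\max_i\|f_m^i\|$ is nonincreasing in $m$. The known estimate is as follows.

**Theorem 1.1 ([LT, Theorem 2.2]).** *Let $\rho(u)\le\gamma u^q$, $1<q\le2$, and $p:=q/(q-1)$. If $f^1,\dots,f^N\in A_1(\mathcal D)$, then*
$$E_m\le C(q,\gamma)\min\Big\{1,\Big(\frac1N\sum_{k=1}^mt_k^p\Big)^{-1/p}\Big\}.$$

The proof applies the scalar theorem of [T] and credits each element only with the steps chosen for it. Nothing is lost in this way if the elements are averages of disjoint parts of a large orthonormal system. The situation looks different when the dictionary has $K$ atoms and $K$ is much smaller than $N$. The elements must then ask for the same atoms again and again, and every selected atom is offered to all of them. The Chebyshev algorithm VWCGA of [LT], with $t_k>0$, terminates after at most $K/2$ steps. One might therefore expect that $N$ can be replaced by $K$ in Theorem 1.1.

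We show that in Hilbert spaces the right quantity is $K^2$. In Section 2 we prove that $N$ can be replaced by $K^p$ if the $t_k$ are bounded below. In Sections 3 and 4 we prove the matching lower estimate in Hilbert spaces, for $K\ge4$ and $m\ge\min(N,K^2)^{1+\delta}$. Thus, for $m\ge N^{1+\delta}$, the order $(N/m)^{1/2}$ is attained with only $O(\sqrt N)$ atoms, even when $t_k=1$. The examples depend on $m$. We do not know whether the power $K^p$ is sharp for $q<2$.

The closest earlier results known to us concern a single element and a prescribed order of the atoms. Mazumder and Wang [MW, Theorem 2.1] analyzed line searches toward the vertices of a polytope taken cyclically. For the Euclidean distance their estimate is $O(Km^{-1/2})$. As in such analyses (see also [BT]), we add up the changes of the gradient over a short run of steps. Sun and Ye [SY] proved that cyclic coordinate descent can be much slower than its randomized version. In our problem the order cannot be prescribed: every atom must be the greedy choice of an element whose residual is largest at that moment.

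We also use a familiar device from the theory of products of projections (see, e.g., [KM]): many short projections can produce a given displacement with little loss of norm. For lower estimates for the Pure Greedy Algorithm, see [KS] and the references there.

## 2. An estimate independent of the number of elements

**Theorem 2.1.** *Under the assumptions of Theorem 1.1, let $t_k\ge t>0$ and $0<\varepsilon\le1$. If $\mathcal D$ is a union of $K$ sets of diameter at most $t\varepsilon/2$, then $E_m\le\varepsilon$ for $m\ge C(q,\gamma)(K/(t\varepsilon))^p$. In particular, if $\#\mathcal D\le K$, then*
$$E_m\le\frac{C(q,\gamma)}t\Big(\frac{\min(N,K^p)}m\Big)^{1/p}.\tag{2.1}$$

Note that for a compact dictionary this gives convergence uniformly in $N$.

*Proof.* Consider one element $f$, with approximants $G_s$, nonzero residuals $r_s$, and functionals $F_s:=F_{r_s}$. Since $G_s$ is a nearest point of a segment,
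$$F_s(\varphi_s-G_s)\le0,\qquad F_s(r_{s-1})\ge\|r_s\|.\tag{2.2}$$
Put $x:=r_{s-1}/\|r_{s-1}\|$. For $\|y\|=1$ and $u>0$,
$$F_s(x+uy)\le\|x+uy\|\le2+2\gamma u^q-\|x-uy\|\le1+uF_{s-1}(y)+2\gamma u^q.$$
By (2.2), $u\|F_s-F_{s-1}\|\le1-\|r_s\|/\|r_{s-1}\|+2\gamma u^q$. Optimizing in $u$, we obtain
$$\|F_s-F_{s-1}\|^p\le(1+2\gamma)^p\ln\frac{\|r_{s-1}\|}{\|r_s\|}.\tag{2.3}$$

Suppose that $E_m>\varepsilon$. Among any $K+1$ consecutive steps up to step $m$ there are two, $k<l$, with $\|\varphi_k-\varphi_l\|\le t\varepsilon/2$. Let $f$ be the element chosen at step $l$. Since $f\in A_1(\mathcal D)$, we have $F_{l-1}(\varphi_l-G_{l-1})\ge tE_{l-1}$. Hence $F_{l-1}(\varphi_k-G_{l-1})\ge tE_{l-1}/2$.

Now $F_s(\varphi_k-G_s)=F_s(\varphi_k-f)+\|r_s\|$ and $\|r_k\|\ge\|r_{l-1}\|$. So (2.2) gives
$$tE_{l-1}/2\le(F_{l-1}-F_k)(\varphi_k-f)\le2\|F_{l-1}-F_k\|.$$
We have $\|r_{l-1}\|=E_{l-1}$ and $\|r_k\|\le E_k$. Thus (2.3) and Hölder's inequality yield
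$$\ln(E_k/E_{l-1})\ge aE_{l-1}^p,\qquad a:=(4+8\gamma)^{-p}t^pK^{1-p}.$$
Since $aE_{l-1}^p\le1$, it follows that $E_{l-1}^{-p}-E_k^{-p}\ge a/2$. Therefore
$$\varepsilon^{-p}>E_m^{-p}\ge1+\frac a2\Big\lfloor\frac m{K+1}\Big\rfloor\ge\frac{am}{4K}.$$
This proves the first assertion. Together with Theorem 1.1 it gives (2.1). $\square$

## 3. The lower estimate in Hilbert spaces

**Theorem 3.1.** *For every $\delta>0$ there is $c(\delta)>0$ with the following property. Let $N\ge1$, $K\ge4$, $M:=\min(N,K^2)$ and $m\ge M^{1+\delta}$. Then there are a Euclidean space, a dictionary $\mathcal D$ with $\#\mathcal D\le K$, elements $f^1,\dots,f^N\in A_1(\mathcal D)$, and a realization of the VWRGA with $t_k=1$, such that*
$$E_m\ge c(\delta)(M/m)^{1/2}.$$

A realization with $t_k=1$ is a realization for every weakness sequence. Let $\mathcal E_m(N,K,t)$ be the supremum of $E_m$ over Hilbert spaces, dictionaries with at most $K$ atoms, $N$-tuples from $A_1(\mathcal D)$, and realizations with $t_k=t$. Theorems 2.1 and 3.1, with the monotonicity of $E_m$, give the following.

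**Corollary 3.1.** *Let $K\ge4$, $0<t\le1$, $\delta>0$ and $M=\min(N,K^2)$. For $m\ge M^{1+\delta}$,*
$$c(\delta)(M/m)^{1/2}\le\mathcal E_m(N,K,t)\le Ct^{-1}(M/m)^{1/2}.$$
*For smaller $m$ we have $\mathcal E_m(N,K,t)\ge c(\delta)M^{-\delta/2}$.*

**Remark 3.1.** In a Hilbert space, replace Steps 1 and 2 by independent uniform choices from $\mathcal D$. For a given element, each choice is a greedy one with conditional probability at least $1/K$. A greedy choice lowers the squared residual $\|r\|^2$ by at least $\|r\|^4/4$, so $s$ such choices give $\|r\|^2\le4/s$. By the Chernoff bound, $E_m\le(8K/m)^{1/2}$ with probability at least $1-Ne^{-m/(8K)}$. For $N=K^2$, random selection therefore reaches the accuracy in Theorem 3.1 in $O_\delta(m/K)$ steps, with probability tending to one as $K\to\infty$.

The plan of the proof is as follows. About $K^2$ elements take turns in choosing atoms. The element that chooses an atom must have become sensitive to it since its last use. It must have lost almost nothing in doing so, or its residual would no longer be the largest. We achieve this by splitting moves into many short ones. A base-$B$ counter determines which elements are prepared next. All elements follow isometric trajectories, so their order persists for many rounds.

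It is convenient to scale the problem so that atoms have norm $\sqrt2$. For an element $f$ with approximant $G$, the *gap* of an atom $\psi$ is
$$\Delta(\psi):=\langle f-G,\psi-G\rangle.$$
Step 2 with $t_k=1$ selects an atom with the largest gap. Applying $\psi$ leaves $G$ unchanged if $\Delta(\psi)\le0$. If $0<\Delta(\psi)\le\|\psi-G\|^2$, it replaces $G$ by $G+\lambda(\psi-G)$, where $\lambda=\Delta(\psi)/\|\psi-G\|^2$. The squared residual then drops by $\Delta(\psi)^2/\|\psi-G\|^2$, and the gap of $\psi$ becomes zero.

We may assume $\delta\le1$. Fix an even integer $B\ge10^{100/\delta}$. For a large integer $J$ let
$$Q:=10^{2J},\quad 0<\eta\le Q^{-100},\quad\varepsilon:=\sqrt\eta,\quad\zeta:=Q^2\eta,\quad\Lambda:=10^4\eta^2.$$
The symbols $O$ and $o$ refer to $J\to\infty$ with $B$ fixed, uniformly in $\eta$ and in all indices. In estimates, $a\pm b$ denotes a number in $[a-b,a+b]$. A vector or space is *new* if it is orthogonal to everything introduced before it.

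**Lemma 3.1.** *Let $s_j:=10^{j+2}$ and $D:=(2J+1)Q^8$. There are a Euclidean space $V$ with orthonormal basis $\xi_1,\dots,\xi_D$, unit vectors $u_0,\dots,u_{2J}\in V$, and points $X_{-1},\dots,X_{2J}\in V$ such that:*

*(i) $X_{j-1}=X_j+s_ju_j$ for $j\ge0$; $\langle X_{j-1},u_j\rangle=1$ for $j\ge1$; and $\langle X_0,u_0\rangle=-1200$.*

*(ii) $\langle X_k,u_j\rangle\ge10$ if $j\ge1$ and $|k-j|\ge2$; and $\langle X_k,u_0\rangle=600$ if $k\ge2$.*

*(iii) $\langle X_k,u_j\rangle=O(Q)$, $\langle X_k,\xi_i\rangle=1+o(1)$, and $\|X_{2J}-\sum_i\xi_i\|=o(1)$.*

*Proof.* Take unit vectors with $\langle u_j,u_{j+1}\rangle=1/5$ and $\langle u_j,u_{j+2}\rangle=-1/5$, all other pairs being orthogonal. The eigenvalues of this Gram matrix are at least $1/5$. Hence (i) determines points $X_k$ of norm $O(Q)$ in $U:=\operatorname{span}\{u_j\}$.

Let $j\ge1$. For $k\ge j+2$,
$$\langle X_k,u_j\rangle=1-s_j-s_{j+1}/5+s_{j+2}/5=1+17s_j.$$
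For $k\le j-2$ this product is at least $1+0.9s_{j-1}/5$. For $k\ge2$ we have $\langle X_k,u_0\rangle=-1200+(s_2-s_1)/5=600$. This proves (ii).

Identify $U$ with the vectors of $V:=\mathbb R^D$ that are constant on each of $2J+1$ disjoint sets of $Q^8$ coordinates. The coordinates of a unit vector of $U$ are at most $Q^{-4}$ in absolute value. Choose $Y\in\{-1,1\}^D$ whose coordinate sum on each set is within $1$ of that of $X_{2J}$. Then $\|P_UY-X_{2J}\|\le\sqrt{2J+1}\,Q^{-4}$, where $P_U$ is the orthogonal projection.

Add $Y-P_UY$ to all the $X_k$, and choose the signs of the coordinate vectors so that $Y=\sum_i\xi_i$. This preserves (i) and (ii), and gives (iii). $\square$

**Centres.** Take twelve orthonormal vectors $c'_g,c''_g$, indexed by the *groups* $g=0,\dots,5$, and put
$$c_g:=(c'_g+c''_g)/\sqrt2,\qquad v_g:=(c'_{g+1}+c'_{g+4})/\sqrt2,$$
with indices modulo $6$. Take three copies $V_g=V_{g+3}$ of $V$. In $V_g$ the vector $u_0$ is $v_g$, and its orthogonal complement is new. Take also new unit vectors $e_0,\dots,e_5$. Each vector below denoted by $w$ with a subscript is a new unit vector, called a *label*.

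**Ramps.** A *ramp* of group $g$, with unit direction $u\in V_g$, height $T$, length $n$ and common label $w$, is the sequence of atoms
$$\varphi_k:=c_g+\sigma_ku+\varepsilon(1-T+kT/n)e_g+\varepsilon Q^3(w_{\varphi_k}+w),\qquad k=1,\dots,n.\tag{3.1}$$
Here $\sigma_k>0$ is chosen so that $\|\varphi_k-c_g\|=1$, and hence $\|\varphi_k\|=\sqrt2$. The *cost* of the ramp is $5T^2\eta^2/n$. Each group has the following ramps.

- Its *reset* consists of $2D$ ramps with directions $-\xi_1,\xi_1,\dots,-\xi_D,\xi_D$, in this order. They have $T=3$, $n=Q^9$ and $w=0$.
- For each *level* $l=1,\dots,J$ and each *digit* $d=0,\dots,B$, the *block* $(g,l,d)$ consists of two ramps with directions $u_{2l},u_{2l-1}$, in this order. The ramp with direction $u_j$ has $T=2s_j$. Both have $n=2^{-l}B^{J+1}$ and $w=w_{g,l,d}$.

**Words.** Put $A:=3B^J+6$. To each $a=0,\dots,A-1$ we attach a group $g(a)$, an *address* $(d_J,\dots,d_1)$, and a sequence of atoms $W_a$, called a *word*.

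- If $a\le5$, then $g(a):=a$ and the address is $(B,\dots,B)$. The word is the reset of group $a$, followed by the blocks $(a,l,B)$, $l=J,\dots,1$.
- If $a\ge6$, then $g(a):=3+(a\bmod3)$, and the address is the base-$B$ expansion $s=\sum_ld_lB^{l-1}$ of $s:=\lfloor a/3\rfloor-2$. The word consists of the blocks $(g(a),l,d_l)$ for which $B^{l-1}$ divides $s$, in decreasing order of $l$.

The cost of a word is the sum of the costs of its ramps. The words contain at most $4B^{J-l+1}$ blocks of level $l$ in all, each of cost at most $10^{4l+6}2^lB^{-J-1}\eta^2$. A reset has cost $o(\eta^2)$ and at most $Q^{18}\le B^J$ atoms. Hence
$$\sum_a\operatorname{cost}(W_a)\le\eta^2,\qquad B^{J+1}\le\#W_a\le3B^{J+1}.\tag{3.2}$$
Define $\Omega_{A-1}:=0$ and
$$\Omega_{a-1}:=\Omega_a+\operatorname{cost}(W_a)+\begin{cases}6\Lambda,&a=1,2,3,\\0,&a\ge4.\end{cases}\tag{3.3}$$

**Elements.** Put $W_A:=W_0$. *Batch* $a$ has one element for each atom $\varphi$ of $W_{a+1}$. This element has the group $g=g(a)$ and the address attached to $a$, and $\varphi$ is called its *key*.

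The key belongs to a group congruent to $g+1$ modulo $3$. Therefore $z:=\varphi-c_g-v_g/2$ is orthogonal to $V_g$, to $e_g$ and to the labels of group $g$, and
$$\|z\|^2=11/4,\qquad\langle z,c_g\rangle=-1.$$
The *eraser* of the element is the atom
$$\chi:=c_g-\kappa z+\varepsilon Q^3(w_\chi+w_g).$$
Here $\kappa>0$ is chosen so that $\|\chi\|=\sqrt2$. It is the same for all erasers, and $0.340<\kappa<0.341$. Elements of one group with the same key share their eraser.

The *cycle* of the element consists of the reset of its group, the blocks $(g,l,d_l)$ for $l=J,\dots,1$, its key, and its eraser, in this order. These are its *own* atoms. All other ramp atoms and erasers are *foreign*. The element itself is
$$f:=c_g+\varepsilon e_g+\mu+f',\tag{3.4}$$
where
$$\mu:=\sqrt2\,\zeta\Big(c''_g-\frac1{10}\sum_{g'\ne g}c''_{g'}\Big)+\frac\varepsilon Q\Big(\frac{11}{10}w_\varphi+w_\chi-w_g-\sum_{l=1}^J\sum_{d\ne d_l}w_{g,l,d}\Big).$$
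The vector $f'$ is orthogonal to all the vectors and spaces above, and $\|f'\|^2=Q^{40}\eta^2+\Omega_a$. Its direction will be fixed in Section 4.

The purpose of $\mu$ is to hide the foreign atoms. We have
$$\begin{aligned}
\langle\mu,\psi\rangle&=\zeta&&\text{if $\psi=c_g$ or $\psi$ is an own atom},\\
\langle\mu,c_{g'}\rangle&=-\zeta/10&&\text{if }g'\ne g,\\
|\langle\mu,\psi\rangle|&\le\zeta/2&&\text{if $\psi$ is foreign}.
\end{aligned}\tag{3.5}$$
Indeed, a foreign ramp atom gives $0$ or $-\zeta/10$. A foreign eraser of group $g$ gives $1.1\kappa\zeta$. An eraser of another group gives at most $((1+\kappa)/10+\kappa)\zeta$ in absolute value.

We name four kinds of states in a cycle. The element is *clean* before the reset, *waiting at level $l$* before its block of level $l$, *ready* before its key, and *spent* between its key and its eraser.

**Lemma 3.2.** *Start from $G=c_g$ and apply the cycle of $f$ repeatedly. For large $J$, the following hold during the first $\lfloor10^{-9}/\eta\rfloor$ cycles.*

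*(a) The sequence of values of $\|f-G\|^2-\Omega_a$ is the same for all elements. Moreover,*
$$\varepsilon/2\le\|f-G\|\le2\varepsilon,\qquad\|G-c_g\|\le10^{-3}\varepsilon,\qquad|\langle G-c_g,c_g\rangle|\le201\eta.$$

*(b) A ramp lowers $\|f-G\|^2$ by at most its cost. The key lowers it by $(12\pm0.1)\Lambda$, and the eraser by $(11\pm0.1)\Lambda$.*

*(c) If $f$ is waiting at level $l$, its key and the atoms of its blocks of levels below $l$ have nonpositive gaps. If $f$ is spent, the same holds for its key and for all its blocks.*

*(d) If $f$ is ready, its key has gap greater than $100\eta$. If $f$ is spent, its eraser has gap greater than $100\eta$. In both cases the other own atoms have gaps at most $3\eta$.*

*(e) In the four kinds of states, for every ramp atom, eraser or centre $\psi$,*
$$\langle f-G,\psi\rangle=\langle\mu,\psi\rangle+O(Q\eta),\qquad\langle f-G,G\rangle=\zeta+O(\eta).$$
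*Hence the foreign atoms, and the negatives of all ramp atoms and erasers, have negative gaps.*

*Proof.* We drop the index $g$ and put $r:=c+\varepsilon e-G$. We have $G-c=\sum\pi_\psi(\psi-c)$, where the sum is over the own atoms and the *weights* $\pi_\psi\ge0$ have sum at most $1$. By (3.5), $\mu+f'$ is orthogonal to $e$ and to these vectors $\psi-c$. So it does not affect the steps, and
$$\|f-G\|^2=\|r\|^2+\|\mu\|^2+\|f'\|^2.$$
The Gram matrix of $e$ and the vectors $\psi-c$, in the order of the cycle, is the same for all elements. So is $\|\mu\|=o(\varepsilon)$. This proves the first assertion of (a).

Write $r=he-x-\omega$, where $x\in V\oplus\mathbb Rz$ and $\omega$ is a combination of labels of group $g$. For an own atom,
$$\Delta(\psi)=\|r\|^2+\langle r,\psi-c-\varepsilon e\rangle.\tag{3.6}$$
We argue by induction on the number of steps. Assume that so far:

- $\|x\|\le Q^5\eta$;
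- each ramp atom has been applied with gap at most $2T\eta/n$;
- keys and erasers have caused the drops stated in (b);
- the sum of the $\lambda$'s in each completed reset is at least $Q^8\eta$.

Since $\|G-c\|\le2\varepsilon$, a ramp atom has $\lambda\le3T\eta/n$, and a ramp causes a drop of at most its cost. Keys and erasers have $\lambda=O(\eta)$. The sum of the $\lambda$'s in a cycle is at most $Q^9\eta$.

*The weights.* A step multiplies all weights by $1-\lambda$ and adds $\lambda$ to one of them. Hence the weight of an atom is at most its largest $\lambda$ multiplied by
$$2+\sum_{i\ge1}\exp(-iQ^8\eta)\le2/(Q^8\eta).$$
Thus, for a ramp atom $\psi$, and for the total weight $\pi$ of a block or of the eraser,
$$Q^6\pi_\psi\le6Q^{-2}T/n,\qquad Q^6\pi=O(1/Q).\tag{3.7}$$
In particular, $\|\omega\|^2=O(\eta/Q)$.

A cycle lowers $\|r\|^2$ by less than $24\Lambda$, so $0.9997\eta\le\|r\|^2\le\eta$. The number $h$ starts at $\varepsilon$ and changes by $o(\varepsilon)$ in a step, and $h^2=\|r\|^2-o(\eta)$. Therefore
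$$0.9998\varepsilon\le h\le\varepsilon,\qquad\big|\|r\|^2-\varepsilon h\big|\le10^{-3}\eta.\tag{3.8}$$
This gives the two norm estimates in (a).

*One ramp.* By (3.1) and (3.6),
$$\Delta(\varphi_k)=\|r\|^2-\sigma_k\langle x,u\rangle-\varepsilon hT(1-k/n)-\eta Q^6(\pi_{\varphi_k}+\pi),$$
where $\pi$ is the weight of the block, or $0$ in a reset. We have $\sigma_k=1-O(Q^6\eta)$ and $\sigma_{k+1}-\sigma_k=O(Q\eta T/n)$. Hence (3.7) and (3.8) give, at any one moment,
$$0<\Delta(\varphi_{k+1})-\Delta(\varphi_k)\le2T\eta/n.\tag{3.9}$$
Let $\eta'$ be the value of $\|r\|^2$ at the beginning of the current cycle. Suppose that the ramp is entered with
$$\eta/2\le\eta'-\langle x,u\rangle\le0.8T\eta.\tag{3.10}$$
Then $\Delta(\varphi_1)<0<\Delta(\varphi_n)$. By (3.9), the atoms have no effect up to some index. From there on, each is applied with a gap in $(0,2T\eta/n]$, and at the end $\Delta(\varphi_n)=0$.

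During the ramp $x$ moves by $O(Q\eta)$, and the move is parallel to $u$ up to a vector of norm $O(Q^{14}\eta^2)$. Thus the ramp acts on $x$ as the orthogonal projection onto the hyperplane $\langle x,u\rangle=\eta'$, up to an error. By (3.7), the error is $O(\eta/Q)$ in a block and $O(Q^{-11}\eta)$ in a reset. Projections are nonexpansive, so the errors of all ramps of a cycle add up to $o(\eta)$.

*One cycle.* The first cycle begins with $x=0$. As the end of this computation shows, each later cycle begins with
$$\|P_Vx-\eta'X_{-1}\|\le0.02\eta,\qquad|\langle x,z\rangle|\le0.003\eta.\tag{3.11}$$
By Lemma 3.1(iii), the middle term of (3.10) lies between $0.9\eta$ and $2.1\eta$ for every ramp of the reset. So the sum of the $\lambda$'s in the reset is at least $Q^8\eta$, and the reset ends with $\|P_Vx-\eta'X_{2J}\|=o(\eta)$.

By Lemma 3.1(i), the ramp with direction $u_j$ is then entered with middle term $s_j\eta'+o(\eta)$. It ends with $\|P_Vx-\eta'X_{j-1}\|=o(\eta)$. Throughout, $\|x\|=O(\sqrt D\,\eta)\le Q^5\eta$, and $|\langle x,z\rangle|$ does not increase.

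For the key and the eraser, (3.6) reads
$$\begin{aligned}
\Delta(\varphi)&=\|r\|^2-\varepsilon h-\tfrac12\langle x,u_0\rangle-\langle x,z\rangle,\\
\Delta(\chi)&=\|r\|^2-\varepsilon h+\kappa\langle x,z\rangle+o(\eta).
\end{aligned}\tag{3.12}$$
In the ready state $\Delta(\varphi)=600\eta'\pm0.005\eta$ and $\|\varphi-G\|^2=3+o(1)$. Hence the key is applied with $\lambda=200\eta'\pm0.002\eta$. After this step,
$$\|P_Vx-\eta'X_{-1}\|\le0.01\eta,\qquad\langle x,z\rangle=550\eta'\pm0.01\eta.$$
Now $\Delta(\chi)=\kappa(550\eta'\pm0.02\eta)$ and $\|\chi-G\|^2=11\kappa^2/4+o(1)$. These values give the drops in (b). After the eraser is applied its gap is zero, and (3.8) and (3.12) give (3.11). The induction is complete.

The last estimate in (a) follows from $\langle G-c,c\rangle=-\frac4{11}\langle x,z\rangle$. By (3.9), every atom of an own ramp has gap at most $\eta'-\langle x,u\rangle+o(\eta)$. Together with (3.12) and Lemma 3.1, this gives (c) and (d).

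For (e), let $\psi$ be a ramp atom, a centre, or one of the $v_{g'}$. Then $P_V\psi$ is a bounded multiple of some $u_j$ or $\xi_i$, and $\langle e,\psi\rangle=O(Q\varepsilon)$. The component of $x$ along $z$ is $O(\eta)$. So Lemma 3.1(iii) and (3.7) give $\langle r,\psi\rangle=O(Q\eta)$. An eraser is a bounded combination of three such vectors plus a label term, which is again covered by (3.7). Finally, $\langle\mu,G\rangle=\zeta$, and $\langle r,G\rangle=O(\eta)$ by (a). Since $Q\eta=o(\zeta)$, the last assertion follows from (3.5). $\square$

We now run all the elements together. Put $S_g:=c_g$ for $g\ge1$. Let $S_0$ be the common approximant of the elements of batch $0$ when they first become ready.

**Lemma 3.3.** *Let every element of group $g$ start from $S_g$. There is a sequence of at least $(10^{-9}/\eta-2)B^{2J}$ steps with the following properties. Apart from steps that do not move it, each element follows the trajectory of Lemma 3.2. Each step applies the key of a ready element or the eraser of a spent element, and this element has a largest residual.*

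*Proof.* We proceed in *turns* $(\nu,a)$, ordered lexicographically, where $\nu=1,2,\dots$ is the *round* and $0\le a<A$. Let $\ell(\nu,a)$ be the squared residual of an element of batch $a$ when it is ready for the $\nu$th time in Lemma 3.2. By (3.2), (3.3) and Lemma 3.2(a),(b):

- from the preceding turn to $(\nu,a)$, the value of $\ell$ drops by at least $\operatorname{cost}(W_a)$ and at most $7\Lambda$;
- for fixed $\nu$, the values $\ell(\nu,a)$ with $a\ge3$ differ by at most $\eta^2$.

For $a=0$ the first statement holds because the drop is $(12+11-18\pm1)\Lambda$.

Turn $(\nu,a)$ has two parts. First, as long as some spent element has squared residual greater than $\ell(\nu,a)$, we take a spent element with the largest residual and apply its eraser. Then we apply the word $W_{a+1}$, attributing each atom to the element of batch $a$ whose key it is.

We verify the assertions by induction over the turns. By Lemma 3.2(e), foreign atoms have no effect, so only own atoms need attention.

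*Erasers.* An element of group $g$ that becomes spent in turn $(\nu,a)$ has squared residual below $\ell(\nu,a)-11\Lambda$. Hence no eraser of this group is applied until all the turns of the group in round $\nu$ are over. By then the whole group is spent, and an eraser makes all its owners clean at once.

On the other hand, the squared residual of this spent element exceeds $\ell(\nu+1,g)+10\Lambda$. The next reset of the group is applied in the turn preceding $(\nu+1,g)$, where $\ell\le\ell(\nu+1,g)+7\Lambda$. So the whole group is clean when its reset begins.

*Blocks.* After the reset, all elements of the group wait at level $J$. Those with address $(B,\dots,B)$ pass their blocks at once. The remaining addresses occur in increasing order. An element with such an address passes its block of level $l$ in the first word of its group whose address agrees with its own in all digits of levels at least $l$.

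Indeed, while the element waits at level $l$, the higher digits of the current address do not change. So the only other own blocks applied meanwhile have lower levels, and these have no effect by Lemma 3.2(c). The element therefore becomes ready exactly at the end of the word of its batch. Once it is spent, blocks have no effect on it, again by (c).

*Keys.* Resets and blocks with digit $B$ occur only in $W_0,\dots,W_5$. It follows that the key of an element is applied only in turns of its own group. In such a turn the element is waiting, is spent, or belongs to the current batch. In the first two cases the key has no effect, by (c). In the third case the element is ready and becomes spent.

*Largest residuals.* Consider, during turn $(\nu,a)$, an element that is not spent, and let $(\nu',a')$ be the turn in which it will next use its key. Its squared residual is $\ell(\nu',a')$ plus the drop caused by the ramps it still has to pass. These ramps lie in the words applied from the present turn up to the beginning of turn $(\nu',a')$. By Lemma 3.2(b) and the first property of $\ell$, its squared residual is at most $\ell(\nu,a)$.

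Hence the elements chosen in the first part of the turn have largest residuals. In the second part all squared residuals are at most $\ell(\nu,a)$, with equality for the ready elements of batch $a$.

We can complete $\lfloor10^{-9}/\eta\rfloor-1$ rounds. By (3.2), each has at least $B^{2J}$ steps. $\square$

## 4. Completion of the proof

It remains to bring the approximants from $0$ to the points $S_g$ by greedy steps, and to place the elements in the convex hull of the dictionary. The atoms added for these purposes must not disturb Lemma 3.3.

**Lemma 4.1.** *Let $n:=Q^{18}$, $\|S\|=1+o(1)$ and $\zeta'=(1+o(1))\zeta$. There is a new space $E$ such that $\mathbb RS\oplus E$ contains a vector $r^*$, vectors $\psi_1,\dots,\psi_{n+1}$ of norm $\sqrt2$, and points $0=Y_0,Y_1,\dots,Y_{n+1}=S$ with the following properties.*

*(a) $\|r^*\|\le n\zeta$, $\langle r^*,S\rangle=\zeta'$ and $\langle r^*,\psi_k\rangle=\zeta'+o(\eta)$. The projection of $\psi_k$ onto $\mathbb RS$ is $\alpha_kS$, with $0.99\le\alpha_k\le1.42$.*

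*(b) Let $f=S+r^*$ and $G=Y_{k-1}$, $1\le k\le n+1$. Then $\langle f-G,G\rangle=0$. The atom $\psi_k$ has the largest gap among the $\pm\psi_j$, and it moves $G$ to $Y_k$. If $\theta_kS$ is the projection of $S-G$ onto $\mathbb RS$, then*
$$\Delta(\psi_k)\ge1.35|\theta_k|+2\varepsilon\|S-G\|+n\zeta.\tag{4.1}$$

*Proof.* We work in $\mathbb R^{n+1}$, with orthonormal basis $z_1,\dots,z_{n+1}$. Let $a_1\in[0.9,1]$ be a parameter, and let $a_k:=1/(5k)$ for $2\le k\le n$. For $k\le n$ put
$$Y_k:=\sum_{i\le k}a_iz_i,\qquad b_k:=(2-\|Y_{k-1}\|^2)^{1/2},\qquad\psi_k:=Y_{k-1}+b_kz_k.$$
The $b_k$ decrease, and $0.98\le b_k\le1.1$ for $k\ge2$.

Define $\phi\in\operatorname{span}\{z_1,\dots,z_n\}$ by $\langle\phi,\psi_k\rangle=1$ for $k\le n$. Then
$$1-\langle\phi,Y_k\rangle=\prod_{i\le k}(1-a_i/b_i).$$
Hence $0\le\langle\phi,z_k\rangle\le2$, and $\langle\phi,Y_n\rangle=1-O(n^{-1/6})=1-O(Q^{-3})$. Put
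$$\beta:=\zeta'/\langle\phi,Y_n\rangle,\qquad y:=z_{n+1}-n^{-2}\phi,$$
$$Y_{n+1}:=Y_n+\beta n^2y,\qquad r^*:=\beta(\phi+n^{-2}\|\phi\|^2z_{n+1}).$$
Note that $\beta n^4=o(1)$. By continuity we can choose $a_1$ so that $\|Y_{n+1}\|=\|S\|$, and then $a_1>0.985$. We identify $Y_{n+1}$ with $S$ and its orthogonal complement with $E$. Finally, put $\psi_{n+1}:=Y_n+by$, where $b=1+o(1)$ makes the norm equal to $\sqrt2$.

We have $r^*\perp y$, $\langle r^*,Y_n\rangle=\zeta'$ and $\beta=\zeta'+o(\eta)$. This gives the first three assertions of (a). Also $f=Y_n+\beta'z_{n+1}$ with $\beta'=(1+o(1))n^2\zeta$. Therefore $f-Y_{k-1}\perp Y_{k-1}$, and $Y_k$ is the point of $[Y_{k-1},\psi_k]$ nearest to $f$.

Let $k\le n$ and $G=Y_{k-1}$. The gap of $\psi_j$ is $0$ for $j<k$, and it is $\sum_{k\le i<j}a_i^2+a_jb_j$ for $k\le j\le n$. The latter expression is nonincreasing in $j$, because $a_jb_j\ge a_j^2+a_{j+1}b_{j+1}$. With $d:=\|Y_n-G\|^2$, we also have
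$$\Delta(\psi_{n+1})=d+O(n^{-2}),\qquad\theta_k=(1+o(1))d+O(n^{-2}).$$
For $k=1$ we have $d=1+o(1)$ and $\Delta(\psi_1)>1.39$. For $k\ge2$ we have $d\le0.4a_k$ and $\Delta(\psi_k)\ge0.98a_k$. Since $a_k\ge1/(5n)$, this proves (b) for $k\le n$.

For $k=n+1$, the gap of $\psi_{n+1}$ is $b\beta'$ and those of the other $\psi_j$ vanish. Moreover, $\theta_{n+1}=O(\zeta)$ and $\|S-G\|=O(n^2\zeta)$. So (b) holds in this case too.

Finally, $a_kb_k\ge\|Y_n-Y_{k-1}\|^2$ gives $\langle\psi_k,Y_n\rangle\ge\|Y_n\|^2$ for $k\le n$, while $\langle\psi_{n+1},Y_n\rangle=1+o(1)$. Together with $\|\psi_k\|=\sqrt2$, this gives the bounds on $\alpha_k$. $\square$

*Proof of Theorem 3.1.* The number $\zeta_g:=\langle f-S_g,S_g\rangle=\zeta+O(\eta)$ is the same for all elements of group $g$. For each $g$, apply Lemma 4.1 to $S_g$ and $\zeta_g$. This gives a space $E_g$, a vector $r_g^*$, and the *starting atoms* of the group.

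In (3.4), let $f'$ be $P_{E_g}r_g^*$ plus the multiple of one common new unit vector $e^*$ that gives the prescribed norm. This is possible since $n\zeta=Q^{20}\eta$. Then the projection of $f$ onto $\mathbb RS_g\oplus E_g$ is $S_g+r_g^*$.

Let $\Xi$ consist of the $e_g$, the $c''_g$, the labels, $e^*$, and unit vectors along the $P_{E_g}r^*_g$. By (3.4), $f-c_g$ is a combination of vectors of $\Xi$ whose coefficients have absolute sum $(1+o(1))\varepsilon$. Take one more new unit vector $e^{**}$, and add the *auxiliary atoms*
$$c_g\pm2\varepsilon\xi\pm\sigma e^{**},\qquad\xi\in\Xi,\quad g=0,\dots,5,$$
with all choices of signs, where $\sigma$ normalizes each atom. Their convex hull contains all the elements.

Let $\mathcal D$ consist of the ramp atoms, erasers, starting atoms and auxiliary atoms, together with their negatives. We work in its span. There are at most $18B^{J+2}$ ramp atoms, and $B\ge10^{100}$. Hence $\#\mathcal D\le B^{J+3}$. By (3.2), there are at most $B^{2J+2}$ elements.

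*The steps of Lemma 3.3 are greedy for $\mathcal D$.* Let $f$, of group $g$, be in one of the four kinds of states. By Lemma 3.2(a), an auxiliary atom of group $g$ has gap at most $5\eta$. By Lemmas 4.1(a) and 3.2(a), a starting atom of group $g$ has gap
$$(\alpha_k-1)\langle S_g-G,S_g\rangle+\langle f-G,S_g-G\rangle+o(\eta)\le90\eta.$$
Atoms of both kinds have inner product $\zeta+o(\zeta)$ with $f-G$, so their negatives have negative gaps.

For $g'\ne g$, Lemma 3.2(e) and (3.5) give
$$\langle f-G,S_{g'}\rangle=\langle f-G,c_{g'}\rangle+O(\eta)=-\zeta/10+o(\zeta).\tag{4.2}$$
Hence the starting and auxiliary atoms of group $g'$, and their negatives, have negative gaps. With Lemma 3.2(d),(e), this shows that the key of a ready element has the largest gap in $\mathcal D$, and so does the eraser of a spent element.

*The algorithm reaches the points $S_g$.* Suppose that group $g$ is at the point $G=Y_{k-1}$ of Lemma 4.1. Since $\langle f-G,G\rangle=0$, for $\psi\perp E_g$ we have
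$$\Delta(\psi)=\langle f-S_g,\psi\rangle+\theta_k\langle S_g,\psi\rangle.\tag{4.3}$$
Let $\psi$ be, up to sign, a centre, a ramp atom, an eraser, or a starting atom of another group. Then the first term is $O(\zeta)$, and $|\langle S_g,\psi\rangle|\le1+\kappa+o(1)<1.35$. The gap of an auxiliary atom differs from that of its centre by at most $2\varepsilon\|S_g-G\|+4\eta$, and the same holds for their negatives. By (4.1), $\psi_k$ has the largest gap in $\mathcal D$ for every element of the group.

A starting atom of another group $g'$ does not move these elements. Before they reach $S_g$, this follows from (4.2), (4.3) and $\langle S_g,S_{g'}\rangle=O(\eta)$. At $S_g$ it was shown above.

By (4.1), each starting step lowers the squared residual by at least $(n\zeta)^2/8$. The squared residuals at the points $S_g$ differ only by $O(\eta^2)$. So, until all groups have arrived, a largest residual belongs to a group that has not, and we apply the next starting atom of that group. When all have arrived, we continue with Lemma 3.3. This is a realization of the VWRGA with $t_k=1$.

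*Choice of the parameters.* Let all the preceding estimates hold for $J\ge J_0(B)$. Suppose first that $M\ge B^{2J_0+6}$. Choose $J$ with $B^{2J+6}\le M<B^{2J+8}$, and put
$$\eta:=10^{-10}B^{2J}/m\le B^{-2J\delta}\le Q^{-100}.$$
The construction has at most $K$ atoms and at most $N$ elements. We add zero elements to obtain exactly $N$. Lemma 3.3 provides at least $m$ steps. After rescaling the atoms to norm one, Lemma 3.2(a) gives
$$E_m\ge\frac{\varepsilon}{2\sqrt2}\ge10^{-6}B^{-4}(M/m)^{1/2}.$$

If $M<B^{2J_0+6}$, it suffices to obtain $E_m\ge cm^{-1/2}$. The classical zigzag (cf. [CC]) does this. In $\mathbb R^2$, with its standard basis, take $\mathcal D=\{\pm e_1,\pm e_2\}$ and all $f^i=(e_1+e_2)/2$. The algorithm may alternate between $e_1$ and $e_2$. Their gaps add up to $2E_k^2$, and one of them vanishes after each step. Hence $E_1^2=1/4$ and
$$E_{k+1}^2=E_k^2-\frac{4E_k^4}{1/2+3E_k^2}.$$
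It follows that $E_{k+1}^{-2}\le E_k^{-2}+16$, and so $E_m\ge\frac14m^{-1/2}$. $\square$
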